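# Limits of Tightening Generalization Bounds under Outcome Shift with Known Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome-shift model of Asiaee et al. (2026a) bounds the likelihood ratio between target and trial outcome densities by a parameter $\Lambda$. Its sharp bounds allow all outcome variation to shift, including idiosyncratic noise. We study how far they can be tightened when the outcome is the effect of unmeasured modifiers plus independent noise whose law is known and common to both populations. For standard Gaussian noise we obtain three results.

First, for $\Lambda\ge2$ we characterize the largest conditional mean shift, up to universal constants, for every modifier law with a finite mean.

Second, for fixed $\Lambda>1$, modifiers explaining a fraction $R^2\to0$ of the residual trial variance can shift the mean by $(1+o(1))\log\Lambda/\sqrt{2\log(1/R^2)}$, and no more. If instead $\log\Lambda\le R^{2+\eta}$ for a fixed $\eta>0$, the original bound is asymptotically unimprovable in the worst case.

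Third, with $n$ trial participants, known bounded weights and a second-moment bound, every uniformly valid $1-\alpha$ confidence interval for the target average treatment effect has length at least $(4-o(1))\log\Lambda/\sqrt{2\log n}$ with probability at least $1-2\alpha-o(1)$. This holds even when the trial residuals are pure noise, and in that case a tail-counting interval built on an accurate regression attains the constant.

**Keywords:** Generalizability; Sensitivity analysis; Partial identification; Gaussian mixtures; Lower bounds

## 1 Introduction

A randomized trial identifies treatment effects in the population it enrolls. Carrying those effects to a target population usually requires that measured covariates explain every relevant difference between the two. Asiaee, Pal, Beck and Huling (2026a) relax this requirement by letting the ratio of conditional outcome densities range over $[\Lambda^{-1},\Lambda]$. They derive sharp bounds on the target effect, attained by a ratio that jumps from $\Lambda^{-1}$ to $\Lambda$ at one outcome value.

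Their motivation is a structural model with an unmeasured effect modifier and idiosyncratic noise. In three of their four main simulation designs, the noise is additive, independent and identically distributed across populations. The bounds do not use this structure, and there appears to be much to gain from it. Under Gaussian noise the likelihood ratio cannot jump. If the trial residuals are pure Gaussian noise, no mean shift is possible at all, yet the bounds keep a width proportional to the noise level. One might therefore hope to shrink them by a factor $R$, where $R^2$ is the share of residual variance due to the modifier.

We ask how much of this gain is available to an analyst who knows the noise law exactly. The hope is correct for Gaussian modifiers when $\Lambda\ge2$, but it fails badly in general. A very rare subgroup with large modifier effects thickens the tails of the trial distribution. The whole population can then be translated without violating the likelihood-ratio bound. This describes, for example, a protocol that holds a modifier nearly constant, with occasional deviations.

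Our contributions are the following. Unless stated otherwise, the noise is standard Gaussian.

- **Bounds for every modifier law.** For $\Lambda\ge2$, two mechanisms account for the largest shift up to universal constants: reweighting the modifier, and moving a fixed share of the population to one modifier value (Theorem 3).

- **Exact limits for weak modifiers.** For fixed $\Lambda$, the worst-case shift decays like $1/\sqrt{\log(1/R^2)}$. We find the constant, also for other exponential-power noise laws (Theorem 5). As $R\to0$ with $\log\Lambda=R^\kappa$, the worst-case ratio of the new bound to the original one tends to $0$ for $\kappa<2$ and to $1$ for $\kappa>2$ (Theorem 6).

- **Optimal confidence intervals.** Under a second-moment bound, $n$ observations can narrow the original interval by at most a factor of order $\sqrt{\log n}$, and we find the exact constant at pure noise (Theorem 7). For one arm without covariates and $\Lambda\ge2$, a single procedure is optimal up to a universal constant at every law inside the moment bound (Theorem 8).

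## 2 Related work

**Sensitivity analysis for external validity.** Our baseline is the population bound in Theorem 4 of Asiaee et al. (2026a). Nie et al. (2021) bound the density ratio of the modifier itself. Huang (2024) and Asiaee et al. (2026b) use explained-variation parameters, following Cinelli and Hazlett (2020). These approaches directly restrict the imbalance in the modifier, which the outcome-shift model does not. More recent work obtains bounds from site-level structure (Boyarsky et al., 2026) or from a model of outcome drift (Lee et al., 2026). We know of no earlier analysis of the outcome-shift model with invariant noise.

**Connection to confounding sensitivity analysis.** Threshold solutions also arise in the marginal sensitivity model (Tan, 2006; Dorn and Guo, 2023). Restricting the effect of the hidden variable on the outcome is a classical way to tighten sensitivity bounds (Rosenbaum and Silber, 2009; Ding and VanderWeele, 2016). We measure what such a restriction gives when $\Lambda$ constrains only outcomes.

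**Sources of the techniques.** Translating a log-Lipschitz density is the idea behind the Laplace mechanism of differential privacy, and the factor $\sqrt{2\log(1/\delta)}$ is familiar from the Gaussian mechanism (Dwork and Roth, 2014). Pomatto et al. (2020) use nearly Gaussian noise with a rare heavy tail, and cancellation of moment generating functions, to study stochastic dominance. Hiding a rare component from a sample goes back to Bahadur and Savage (1956).

The closest statistical result is by Luo and Gao (2024). They obtain length $(\log n)^{-1/2}$, using extreme quantiles, for a Gaussian mean under an unknown amount of contamination. There, the law dominated by the data distribution is a single Gaussian. Here it is an arbitrary Gaussian mixture and the constraint is two-sided. Theorem 8 uses the $F$-localization construction of Ignatiadis and Wager (2022), and our contribution is its optimality. Our three-lines argument follows its use for mixture problems by Polyanskiy and Wu (2019).

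## 3 Problem Formulation and Notation

Superscripts $r$ and $o$ denote the trial and the target. The trial provides $n$ i.i.d. observations $(X_i,A_i,Y_i)$ with $Y_i=Y_i(A_i)$. Treatment $A\in\{-1,+1\}$ is randomized with known probabilities $\pi(a\mid X)>0$. Let $w=dP^o_X/dP^r_X$. The estimand and its transported counterpart are
$$\tau^o=\mathbb E^o[Y(+1)-Y(-1)],\qquad \tau^{\rm tr}=\mathbb E^r[w(X)\{Y(+1)-Y(-1)\}].$$

**Assumption 1 (Invariant additive noise).** In both populations, $Y(a)=M_a+\varepsilon_a$, where $M_a=m_a(X,U)$ is integrable and $U$ is unmeasured. The noise $\varepsilon_a$ is independent of $(X,U)$ and has the same known mean-zero density $k$.

The modifier $U$ may be multidimensional. Taking $U=(M_{+1},M_{-1})$ shows that the laws in the two arms can be chosen separately.

Fix $(a,x)$. Let $G$ and $H$ be the laws of $M=M_a$ given $X=x$ in the trial and the target. The outcome densities are $p=G*k$ and $q=H*k$. We call $H$ *admissible* if it satisfies the outcome-shift model,
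$$\Lambda^{-1}p\le q\le\Lambda p. \tag{1}$$
Throughout, $\Lambda>1$ and
$$\lambda=\log\Lambda,\qquad \zeta=1-\Lambda^{-1},\qquad \Gamma=\Lambda+1.$$
We write $m(F)$ for the mean of a law $F$. The variable $Z$ is standard normal, with density $\phi$ and survival function $\bar\Phi$.

**Definition 2 (Largest mean shifts).** Let
$$\Delta(G)=\sup\{m(H)-m(G): H\text{ is admissible}\},$$
$$B(F)=\sup\Big\{\int y\,r(y)\,dF(y)-m(F):\ \Lambda^{-1}\le r\le\Lambda,\ \int r\,dF=1\Big\}.$$

Thus $B(p)$ is the sharp conditional bound of Asiaee et al. (2026a), and $\Delta(G)$ is the sharp bound once the noise is known. Downward shifts are handled by changing the sign of $Y$.

Suppose $Y\sim F$ is continuous and $\mathbb P(Y>t)=1/\Gamma$. The optimal ratio $r^\star$ equals $\Lambda$ above $t$ and $\Lambda^{-1}$ below, because $(r^\star(y)-r(y))(y-t)\ge0$ for every competitor $r$. This argument needs only a finite mean, and gives
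$$B(F)=\zeta\{\mathbb E[Y\mid Y>t]-\mathbb EY\}. \tag{2}$$
For any $F$ with a finite mean,
$$\zeta\,\mathbb E(Y-\mathbb EY)_+\le B(F)\le(\Lambda-1)\,\mathbb E|Y-\mathbb EY|. \tag{3}$$
For the lower bound take $r=1+\zeta(\mathbf 1_E-\mathbb P(E))$ with $E=\{Y>\mathbb EY\}$. For the upper bound use $|r-1|\le\Lambda-1$. Convolution preserves likelihood-ratio bounds, so
$$B(G)\le\Delta(G)\le B(p). \tag{4}$$
The left side is the bound obtained by placing $\Lambda$ on the modifier. Our question is where $\Delta(G)$ lies in this range.

## 4 Outcome-Shift Bounds with Known Noise

### 4.1 Structure of the largest shift

Reweighting the modifier gives the shift $B(G)$. A second option moves a share $\zeta$ of the population to one modifier value, which is possible when a translated noise density fits under $\Gamma p$. Define
$$c(G)=B(G)/\zeta,\qquad T(G)=\sup\{u\ge0:\ \phi(y-m(G)-u)\le\Gamma p(y)\text{ for all }y\},$$
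with $T(G)=0$ if the set is empty.

**Theorem 3 (Two mechanisms).** *Let $k=\phi$. For every $\Lambda>1$ and every $G$ with a finite mean,*
$$\zeta\max\{c(G),T(G)\}\le\Delta(G)\le20\max\{8c(G),T(G)\}.$$
*For $\Lambda\ge2$, the two sides agree up to a universal constant.* The proof is in Appendix A.1.

The upper bound says that one outcome value at which the translated density fails to fit is enough to control every admissible mixture. For small bounded modifiers there is a more precise description.

**Corollary 4 (A Kullback–Leibler ball emerges).** *Let $k=\phi$, and suppose $|M-m(G)|\le\sqrt{2\log(1+1/\Lambda)}$ almost surely under $G$. Then $\zeta K\le\Delta(G)\le K$, where*
$$K=\inf_{b>0}\frac{\lambda+\log\mathbb E_Ge^{b(M-m(G))}}{b}.$$
The proof is in Appendix A.1.

The quantity $K$ is the centered entropic value-at-risk. It equals the largest mean shift over laws with $\mathrm{KL}(H\,\|\,G)\le\log\Lambda$ (Ahmadi-Javid, 2012). In this regime, a pointwise constraint on outcomes limits the mean like an average constraint on the modifier, up to the factor $\zeta$.

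### 4.2 Weak modifiers

For $\beta\ge1$, let $k_\beta(y)\propto\exp(-|y|^\beta/\beta)$. This is Laplace noise for $\beta=1$ and standard Gaussian noise for $\beta=2$. Under $k=k_\beta$, define
$$D_\beta(s,\Lambda)=\sup\{\Delta(G):\operatorname{Var}(G)\le s^2\}.$$

**Theorem 5 (Exact worst-case shift).** *Fix $\beta\ge1$ and $\Lambda>1$. As $s\downarrow0$,*
$$D_\beta(s,\Lambda)=(1+o(1))\,\frac{\log\Lambda}{\{\beta\log(1/s^2)\}^{1-1/\beta}}.$$
*The right side is attained by a law $G$ with a smooth positive density and a translate $H$ of $G$.* The proof is in Appendix A.2.

For Gaussian noise, $R^2=s^2/(1+s^2)$, which gives the rate in the abstract. By contrast, (3) gives $B(G)\le(\Lambda-1)s$. For Laplace noise the worst-case shift does not vanish at all.

Whether a small $R^2$ helps also depends on $\Lambda$. For $k=\phi$, let
$$\varrho(s,\Lambda)=\sup\{\Delta(G)/B(G*\phi):\operatorname{Var}(G)\le s^2\}$$
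be the largest fraction of the original bound that remains attainable.

**Theorem 6 (Transition at $\log\Lambda\approx R^2$).** *Let $k=\phi$ and $s\downarrow0$, with $\Lambda=\Lambda(s)$ bounded.*

1. *If $\lambda/s^2\to\infty$, then $\varrho(s,\Lambda)=O(1/\sqrt{\log(\lambda/s^2)})$, which tends to $0$.*
2. *If $\log(s^2/\lambda)/\sqrt{\log(1/s)}\to\infty$, then $\varrho(s,\Lambda)\to1$.*

The proof is in Appendix A.3.

Part 2 uses a mechanism that matters only for $\Lambda$ near one. An oscillating reweighting of a rare subgroup imitates the threshold likelihood ratio across the bulk of the outcome distribution.

## 5 Estimation

In this section $k=\phi$, and $\Lambda>1$, $\alpha\in(0,1/2)$ and $0<v'<v$ are fixed. Set
$$\delta_n=\frac{\log\Lambda}{\sqrt{2\log n}}.$$

### 5.1 Confidence intervals for the target effect

Suppose both covariate laws are known and $w(x)/\pi(a\mid x)\le W$. Consider all pairs of populations satisfying Assumption 1, condition (1) for each $(a,x)$, and $\mathbb E^r[M_a^2\mid X]\le v$. An interval is *honest* if it covers $\tau^o$ with probability at least $1-\alpha$ for every such pair.

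Our interval counts extreme residuals. Take any working regressions $g_a$ with $|g_a|\le\sqrt v$, fixed or fitted on independent data. For $n\ge3$, define $t$ by $\bar\Phi(t)=(\log n)/n$, and compute
$$\hat p_a^\pm=\frac1n\sum_{i=1}^n\frac{w(X_i)\mathbf 1\{A_i=a\}}{\pi(a\mid X_i)}\,\mathbf 1\{\pm(Y_i-g_a(X_i))>t\},\qquad \bar p_a^\pm=\Big(\sqrt{\hat p_a^\pm}+\sqrt{\tfrac{4W}{\alpha n}}\Big)^2,$$
$$d_a^\pm=t-\bar\Phi^{-1}(\Lambda\bar p_a^\pm)+3\Lambda\sqrt{(v+1)\bar p_a^\pm}.$$
Here $\bar\Phi^{-1}(x)=-\infty$ for $x\ge1$. With $\tau_g=\mathbb E^o[g_{+1}(X)-g_{-1}(X)]$, report
$$\hat I_n=[\tau_g-d_{+1}^--d_{-1}^+,\ \ \tau_g+d_{+1}^++d_{-1}^-].$$

**Theorem 7 (Shortest honest intervals).**

1. *At every trial law with $\mathbb E^r[M_a^2\mid X]\le v'$, every honest interval contains both points $\tau^{\rm tr}\pm(2-o(1))\delta_n$ with probability at least $1-2\alpha-o(1)$. The $o(1)$ terms are uniform over laws and intervals.*
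2. *The interval $\hat I_n$ is honest for every $n\ge3$. If $|M_a-g_a(X)|\le\rho_n$ almost surely in the trial for both arms, with $\rho_n\sqrt{\log n}\to0$, then its length is $(4+o_p(1))\delta_n$.*

The proof is in Appendix A.4.

At pure noise, $\tau^o$ is point identified, yet honest intervals shrink only at rate $(\log n)^{-1/2}$. By (3), the original population interval has length at most $4(\Lambda-1)\sqrt{v+1}$. No honest method can therefore narrow it by more than a factor of order $\sqrt{\log n}$ at any law in part 1.

### 5.2 Optimality at every modifier law

Now consider one arm without covariates, so that $Y_1,\dots,Y_n\sim G*\phi$ with $\mathbb E_GM^2\le v$. An upper confidence bound is honest if it is at least $m(H)$ with probability at least $1-\alpha$, for every such $G$ and every admissible $H$.

Let $\mathcal G_n$ contain the laws $\tilde G$ with second moment at most $v$ for which $\tilde G*\phi$ has Kolmogorov distance less than $\sqrt{\log(2/\alpha)/(2n)}$ from the empirical law. Define
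$$\hat U_n=\sup_{\tilde G\in\mathcal G_n}\{m(\tilde G)+\Delta(\tilde G)\}.$$

**Theorem 8 (Optimality law by law).** *Let $\Lambda\ge2$.*

1. *If $\mathbb E_GM^2\le v'$, every honest upper bound is at least $m(G)+\max\{\Delta(G),(1-o(1))\delta_n\}$ with probability at least $1-\alpha-o(1)$.*
2. *The bound $\hat U_n$ is honest. There is a universal constant $C$ such that, for $n\ge n_0(v,\Lambda,\alpha)$ and every $G$ with $\mathbb E_GM^2\le v$,*
$$\mathbb P_G\big(\hat U_n\le m(G)+C\{\Delta(G)+\delta_n\}\big)\ge1-\alpha.$$

The proof is in Appendix A.5.

## 6 Examples

### 6.1 Gaussian modifiers

The first simulation design of Asiaee et al. (2026a) has a Gaussian modifier and Gaussian noise. In this case the hoped-for factor $R$ appears, except when $\Lambda$ is near one.

**Proposition 9.** *Let $k=\phi$, $G=N(0,s^2)$ with $s>0$, and $R^2=s^2/(1+s^2)$. Up to universal constants, for all $s$ and $\Lambda$,*
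$$\Delta(G)/B(p)\asymp\min\{1,\ R\sqrt{\log(e+1/\lambda)}\}.$$
The proof is in Appendix A.6.

### 6.2 Noise with exponential tails

**Proposition 10.** *Let $G$ have a finite mean and let $\Lambda>1$. For centered exponential noise, $\Delta(G)=B(p)$. For Laplace noise, $\Delta(G)\ge B(p)/2$.* The proof is in Appendix A.7.

Thus exponential noise permits no improvement of the upper bound, however weak the modifier is. Laplace noise permits at most a factor of two.

### 6.3 A numerical example

Take standard Gaussian noise and $\Lambda=2$. Let $M=0$, except on a subgroup of mass $5\times10^{-8}$ where $M$ is standard Laplace. Then $R^2<10^{-7}$. Appendix A.2 shows that translation by $(\log2)/6>0.115$ is admissible, while $B(p)<0.546$. A modifier explaining one ten-millionth of the variance therefore produces more than a fifth of the original bound.

## 7 Conclusion and Future Work

Known additive noise can tighten outcome-shift bounds, but the amount depends on the tails of the modifier and of the noise. Under Gaussian noise, a small $R^2$ guarantees only a logarithmic gain. Under a second-moment bound, data can certify only a logarithmic gain.

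**Discussion and future work.** The lower bounds also apply to larger models in which the noise law is uncertain, while our upper bounds use the known law. The constants in Theorems 3 and 8 are not optimized, and we do not give an efficient algorithm for $\hat U_n$. Theorem 6 leaves a narrow window around $\lambda=s^2$ unresolved. The lower bounds in Theorems 5–8 use modifiers with unbounded support, so a known bound on their range could change the rates.

## Appendix A. Proofs

Write $\Psi_F(t)=\int(y-t)_+\,dF(y)$. If $G$ has a finite mean, so does every admissible $H$, and $\Psi_q\le\Lambda\Psi_p$. Jensen's inequality, applied conditionally on $M$ or on $\varepsilon$, gives
$$\Psi_H(t)\le\Psi_q(t),\qquad\Psi_k(t-m(H))\le\Psi_q(t). \tag{5}$$

For a random variable $V$, let $B(V)$ denote $B$ of its law. By conditioning on $V$, this is also the supremum of $\mathbb E[rV]-\mathbb EV$ over all random variables $r\in[\Lambda^{-1},\Lambda]$ with mean one. Hence $B(V+V')\le B(V)+B(V')$. If $V'$ is independent of $V$, then also $B(V+V')\ge B(V)$.

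### A.1 Proofs of Theorem 3 and Corollary 4

The following lemma allows an error $\eta$, which is needed for Theorem 8.

**Lemma 11.** *Let $k=\phi$, $m(G)=0$ and $c=c(G)$. Suppose $u>0$, $u\ge8c$ and $\Gamma p(y)\le\phi(y-u)$ at some point $y$. Then $y>0$. Moreover, suppose $H$ has a finite mean and $q=H*\phi$ satisfies*
$$q(y)\le\phi(y-u),\qquad\Psi_q\le\Lambda\Psi_p+\eta$$
*for some $\eta\ge0$. Then $m(H)\le20u+5\eta$.*

**Step 1 (the tails of $G$ and $H$).** By (3), $\mathbb E_G|M|\le2c$, so $G([-u,u])\ge3/4$.

Let $\theta=G((c,\infty))$. The ratio
$$r=1+\frac{\zeta\,(\mathbf 1\{M>c\}-\theta)}{\max\{\theta,\Lambda^{-1}\}}$$
has mean one and lies in $[\Lambda^{-1},\Lambda]$. Since $\mathbb E_G[rM]\le\zeta c$, we get $\mathbb E_G[M;M>c]\le c\max\{\theta,\Lambda^{-1}\}$. Subtracting $c\theta$ gives $\Lambda\Psi_G(c)\le c$.

Now $(M+Z-t)_+\le(M-c)_++(Z-t+c)_+$, so (5) yields
$$\Psi_H(t)\le c+\Lambda\Psi_\phi(t-c)+\eta. \tag{6}$$

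**Step 2 (the location of $y$).** By Step 1,
$$\phi(y-u)\ge\tfrac34\Gamma\phi(|y|+u)\ge\tfrac32\phi(|y|+u).$$
This is impossible for $y\le0$. For $y>0$ it gives $e^{2uy}\ge3/2$, and hence $1/y\le5u$. It also gives $\Lambda\phi(y+u)\le\frac43\phi(0)<0.54$.

Mills' inequality implies $\Psi_\phi(x)\le\phi(x)/(1+x^2)\le\phi(x)/(2x)$ for $x>0$. Applying (6) at $t_0=y+u+c$, we obtain
$$\Psi_H(t_0)\le u/8+0.27/y+\eta\le1.5u+\eta. \tag{7}$$

**Step 3 (the mean of $H$).** If $y\le8u$, then $m(H)\le t_0+\Psi_H(t_0)\le11u+\eta$.

Suppose $y>8u$. Then $t_0\le6y/5$, so $M>3y/2$ implies $M\le5(M-t_0)$. By (7),
$$\mathbb E_H[M;\,M>3y/2]\le7.5u+5\eta.$$
For $u<M\le3y/2$, the inequality $e^x\ge ex$ gives
$$\frac{\phi(y-M)}{\phi(y-u)}=\exp\Big\{(M-u)\Big(y-\frac{M+u}2\Big)\Big\}\ge\exp\Big\{\frac{3y(M-u)}{16}\Big\}\ge\frac{y(M-u)}2.$$
The left side has $H$-expectation $q(y)/\phi(y-u)\le1$. Therefore
$$\mathbb E_H[M-u;\,u<M\le3y/2]\le2/y\le10u.$$
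Adding the pieces gives $m(H)\le u+10u+7.5u+5\eta$. ∎

**Proof of Theorem 3.** Translate so that $m(G)=0$. By (4), $\Delta(G)\ge\zeta c(G)$. If $\phi(\cdot-u)\le\Gamma p$, let $H$ be $\Lambda^{-1}G$ plus an atom of mass $\zeta$ at $u$. Then
$$\Lambda^{-1}p\le q\le(\Lambda^{-1}+\zeta\Gamma)p=\Lambda p,$$
and $m(H)=\zeta u$. Thus $\Delta(G)\ge\zeta T(G)$, which also shows that $T(G)$ is finite.

For any $u>\max\{8c(G),T(G)\}$, some $y$ satisfies $\Gamma p(y)<\phi(y-u)$. Lemma 11 with $\eta=0$ gives $m(H)\le20u$ for every admissible $H$. Let $u$ decrease to the maximum. ∎

**Proof of Corollary 4.** Take $m(G)=0$. Integrating $e^{by}$ against (1) and cancelling $e^{b^2/2}$ gives
$$\Lambda^{-1}\mathbb E_Ge^{bM}\le\mathbb E_He^{bM}\le\Lambda\,\mathbb E_Ge^{bM}\qquad(b\in\mathbb R). \tag{8}$$
Jensen's inequality then gives $m(H)\le K$.

Conversely, $e^{Ky}\le\Lambda\mathbb E_Ge^{yM}$ for all $y$. This holds by definition for $y>0$, and because $e^{Ky}\le1\le\mathbb E_Ge^{yM}$ for $y\le0$. The support condition says $\Lambda e^{M^2/2}\le\Gamma$, so
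$$\frac{\phi(y-K)}{\phi(y)}\le e^{Ky}\le\Gamma\,\mathbb E_Ge^{yM-M^2/2}=\frac{\Gamma p(y)}{\phi(y)}.$$
Thus $T(G)\ge K$, and Theorem 3 applies. ∎

### A.2 Proof of Theorem 5

Call a density *$b$-regular* if its logarithm is $b$-Lipschitz. This property is preserved under convolution with any probability law. Translating a $b$-regular density by $\pm\lambda/b$ satisfies (1).

Let $J_\gamma$ be the law that equals zero with probability $1-\gamma$ and is standard Laplace otherwise. Its variance is $2\gamma$.

**Lemma 12.** *As $\gamma\downarrow0$, the density $J_\gamma*k_\beta$ is $b_\beta(\gamma)$-regular, where $b_\beta(\gamma)\sim\{\beta\log(1/\gamma)\}^{1-1/\beta}$.*

*Proof.* Put $h=k_1*k_\beta$. It is $1$-regular, so $|h'|\le h$ and $h(y)\ge h(0)e^{-|y|}$. The density $f=(1-\gamma)k_\beta+\gamma h$ satisfies, almost everywhere,
$$|f'(y)|\le(1-\gamma)|y|^{\beta-1}k_\beta(y)+\gamma h(y). \tag{9}$$
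For $\beta=1$ this gives $|f'|\le f$.

For $\beta>1$, let $t$ be the smallest nonnegative number such that $|y|^{\beta-1}k_\beta(y)\le\gamma h(0)e^{-|y|}$ whenever $|y|\ge t$. Taking logarithms shows $t^\beta/\beta\sim\log(1/\gamma)$. For small $\gamma$, (9) gives $|f'|\le t^{\beta-1}f$ on $[-t,t]$ and $|f'|\le2f\le t^{\beta-1}f$ elsewhere. ∎

**Lower bound.** Take $G=J_{s^2/4}*N(0,s^2/2)$, which has variance $s^2$ and a smooth positive density. By Lemma 12, its translate by $\lambda/b_\beta(s^2/4)$ is admissible.

**Upper bound.** We prove more generally that, if $\lambda$ is bounded and $\lambda/s^2\to\infty$, then
$$D_\beta(s,\Lambda)\le(1+o(1))\,\lambda\,\{\beta\log(\lambda/s^2)\}^{-(1-1/\beta)}. \tag{10}$$
Take $m(G)=0$ and an admissible $H$ with $d=m(H)>0$. Since $\Psi_k''=k\le k(0)$, Taylor's theorem gives
$$\Psi_p(t)=\mathbb E_G\Psi_k(t-M)\le\Psi_k(t)+k(0)s^2/2.$$
Fix $\eta>0$ and choose $t$ so that $k(0)s^2/2=\eta\lambda\Psi_k(t)$. By (5),
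$$\Psi_k(t-d)\le\Lambda(1+\eta\lambda)\Psi_k(t).$$
With $\psi=-(\log\Psi_k)'>0$, this implies
$$\int_{t-d}^t\psi(y)\,dy\le(1+\eta)\lambda. \tag{11}$$

By l'Hôpital's rule, $-\Psi_k'(y)\sim k(y)/y^{\beta-1}$ and $\Psi_k(y)\sim k(y)/y^{2\beta-2}$ as $y\to\infty$. Hence $\psi(y)\sim y^{\beta-1}$ and $t^\beta/\beta\sim\log(\lambda/s^2)$.

The integral of $\psi$ over $[t/2,t]$ diverges, so (11) forces $d<t/2$. On that interval $\psi\ge1/2$ eventually, so $d=O(1)$. Using (11) once more gives $d\le(1+\eta+o(1))\lambda/t^{\beta-1}$, uniformly in $G$ and $H$. Letting $\eta\downarrow0$ proves (10). ∎

**The example in Section 6.3.** Take $\beta=2$ and $\gamma=5\times10^{-8}$. By (9) and symmetry, $f$ is $6$-regular provided $(y-6)\phi(y)\le5\gamma h(y)$ for $y\ge6$. For such $y$,
$$h(y)\ge\tfrac12e^{1/2-y}\{1-\bar\Phi(y-1)\}\ge0.82e^{-y},$$
$$(y-6)\phi(y)e^y\le\phi(6)e^6\sup_{x\ge0}xe^{-5x}=\phi(6)e^5/5<1.9\times10^{-7}<5\gamma(0.82).$$
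Finally, (2) gives $B(\phi)=0.5454\ldots$, and $B(p)\le B(\phi)+\gamma$ by subadditivity and (3).

### A.3 Proof of Theorem 6

**Part 1.** By (3) and Jensen's inequality, $B(G*\phi)\ge\zeta\,\mathbb EZ_+$. Since $\lambda/\zeta\le\Lambda$ is bounded, the claim follows from (10).

**Part 2, Step 1 (a smooth threshold).** Fix $\eta\in(0,1)$. There is a finite sum $g(y)=\sum_ja_j\sin(\omega_jy)$ with
$$|g|\le1,\qquad\mathbb E[Zg(Z)]\ge(1-\eta)\mathbb E|Z|.$$
To obtain it, take a Fejér mean of an odd square wave with a long period, and use dominated convergence. Constants $C$ below may depend on $g$ but not on $s$.

With the convention $\hat f(\xi)=\int e^{i\xi y}f(y)\,dy$,
$$\widehat{g\phi}(\xi)=e^{-\xi^2/2}Q(\xi),\qquad Q(\xi)=i\sum_ja_je^{-\omega_j^2/2}\sinh(\omega_j\xi).$$
The function $Q$ and its first four derivatives are bounded by $Ce^{C|\xi|}$.

**Step 2 (approximate deconvolution).** Fix a smooth even function $\chi$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $b=4\sqrt{\log(1/s)}$ and define $\nu$ by $\hat\nu(\xi)=Q(\xi)\chi(\xi/b)$. Then $\nu$ is a real odd Schwartz function. Comparing derivatives of the transforms at zero gives
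$$\int\nu=0,\qquad\int u\,\nu(u)\,du=\mathbb E[Zg(Z)].$$

Let $h(u)=(2/\pi)(1+u^2)^{-2}$, a density with mean zero and variance one. Fourier inversion gives $|f|\le Ch\sum_{j\le4}\|\hat f^{(j)}\|_1$ for every Schwartz function $f$. Apply this to $\nu$, and to $g\phi-\nu*\phi$, whose transform vanishes on $[-b,b]$. We obtain
$$|\nu|\le e^{Cb}h,\qquad|g\phi-\nu*\phi|\le Ce^{-b^2/4}h=Cs^4h. \tag{12}$$
Since $\log h$ is Lipschitz, we also have $h\le C\,h*\phi$.

**Step 3 (the two populations).** Let $G$ have an atom of mass $1-s^2$ at zero and density $s^2h$ elsewhere. Its variance is $s^2$. Set
$$H(du)=G(du)+(1-s^2)\zeta\,\nu(u)\,du.$$
The hypothesis gives $\zeta e^{Cb}\le\lambda e^{Cb}\le s^2$ eventually, so $H$ is a probability law. For small $s$, (12) gives
$$(1-s^2)|\nu*\phi|\le(1-s^2)\phi+s^2\,h*\phi=p.$$
Hence $|q-p|\le\zeta p$, and $H$ is admissible. By (3),
$$\frac{\Delta(G)}{B(p)}\ge\frac{(1-s^2)\,\zeta\,(1-\eta)\,\mathbb E|Z|}{(\Lambda-1)(\mathbb E|Z|+s)}\longrightarrow1-\eta,$$
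because $\Lambda\to1$. Let $\eta\downarrow0$. ∎

### A.4 Proof of Theorem 7

**Lower bound.** Put $\gamma=1/(n\log n)$. Modify the trial law by adding an independent $J\sim J_\gamma$ to each $M_a$. Conditional means are unchanged. Conditional second moments increase by $2\gamma$, so they remain at most $v$ for large $n$. The original and modified samples can be coupled to agree with probability at least $1-n\gamma=1-o(1)$.

By Lemma 12, every modified conditional outcome density is $b$-regular, with $b=b_2(\gamma)\sim\sqrt{2\log n}$. Define two targets by translating the modified conditional law of $M_a$ by $a\lambda/b$ or by $-a\lambda/b$. Both satisfy (1), and their effects are $\tau^{\rm tr}\pm2\lambda/b$.

The two targets share one distribution of observed data. An honest interval therefore covers both effects with probability at least $1-2\alpha$ under the modified law. The coupling transfers this to the original law.

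**Coverage.** Fix $a$. Let $N=M_a-g_a(X)$ and $p_0=\mathbb E^r\hat p_a^+$. By (1),
$$\mathbb E^o\bar\Phi(t-N)=\mathbb P^o(N+\varepsilon_a>t)\le\Lambda p_0.$$
The function $u\mapsto\bar\Phi(t-u)$ is increasing, and it is convex for $u\le t$. Jensen's inequality gives
$$\mathbb E^o\min\{N,t\}\le t-\bar\Phi^{-1}(\Lambda p_0).$$
Also $\mathbb P^o(N>t)\le2\Lambda p_0$ and $\mathbb E^oN^2\le\mathbb E^o(N+\varepsilon_a)^2\le\Lambda(4v+1)$. Since $t>0$, Cauchy–Schwarz gives $\mathbb E^o(N-t)_+\le3\Lambda\sqrt{(v+1)p_0}$. Thus $\mathbb E^oN\le d_a^+$ whenever $p_0\le\bar p_a^+$.

We have $\operatorname{Var}(\hat p_a^+)\le Wp_0/n$. By Chebyshev's inequality, with probability at least $1-\alpha/4$,
$$p_0\le\hat p_a^++\sqrt{4Wp_0/(\alpha n)},$$
which implies $p_0\le\bar p_a^+$. Apply the same argument to $-N$, and take a union bound over both signs and both arms.

**Length.** Under the stated condition, $\bar\Phi(t+\rho_n)\le p_0\le\bar\Phi(t-\rho_n)$. Since $t\sim\sqrt{2\log n}$ and $t\rho_n\to0$, we get $p_0\sim\bar\Phi(t)=(\log n)/n$. The variance bound then gives $\bar p_a^\pm/\bar\Phi(t)\to1$ in probability.

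Because $\phi(y)/\bar\Phi(y)\sim y$, it follows that $t-\bar\Phi^{-1}(\Lambda\bar p_a^\pm)=(\lambda+o_p(1))/t$. The remaining term of $d_a^\pm$ is $O_p(\sqrt{(\log n)/n})$. Summing the four margins proves the claim. ∎

### A.5 Proof of Theorem 8

**Lower bound.** Apply honesty to admissible laws whose means increase to $m(G)+\Delta(G)$. This gives the first term of the maximum. The one-arm version of the construction in Appendix A.4 gives the second.

**Upper bound, Step 1 (approximate domination).** Put $e_n=\sqrt{\log(2/\alpha)/(2n)}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a Kolmogorov error of at least $e_n$ by $2e^{-2ne_n^2}=\alpha$. Thus $G\in\mathcal G_n$ with probability at least $1-\alpha$, which proves honesty. We work on this event.

Take $\tilde G\in\mathcal G_n$ and $\tilde p=\tilde G*\phi$. Let $F$ be the difference between the distribution functions of $p$ and $\tilde p$. Then
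$$|F(y)|\le\min\{2e_n,(v+1)/y^2\},\qquad|F''|\le1.$$
Taylor's theorem with step $\sqrt{e_n}$ gives $\|p-\tilde p\|_\infty=O(\sqrt{e_n})$. Integration gives $\|\Psi_p-\Psi_{\tilde p}\|_\infty\le\int|F|=O(\sqrt{e_n})$. Hence every $H$ admissible for $\tilde G$ satisfies
$$q\le\Lambda p+\eta_n,\qquad\Psi_q\le\Lambda\Psi_p+\eta_n,$$
where $\eta_n=O(n^{-1/4})$ with a constant depending only on $(v,\Lambda,\alpha)$. These inequalities are invariant under translation, so we may now assume $m(G)=0$.

**Step 2 (moving the test point into the observable range).** Let $u_0=\max\{8c(G),T(G)\}+\delta_n$. Theorem 3 gives $u_0\le16\Delta(G)+\delta_n$, which is uniformly bounded by (3) and (4). There is a point $y_0$ with $\Gamma p(y_0)<\phi(y_0-u_0)$, and $y_0>0$ by Lemma 11.

Put $b=\frac12\sqrt{\log n}$ and define
$$(u,y)=\begin{cases}(u_0,\ y_0)&\text{if }y_0\le b,\\ \big(2u_0+2(\log\Gamma)/b,\ b\big)&\text{if }y_0>b.\end{cases}$$
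For large $n$, we have $u\le b$ in both cases.

We claim that $\Gamma p(y)\le\phi(y-u)$ also in the second case. The function
$$L(x)=\log\frac{p(x)}{\phi(x)}=\log\mathbb E_Ge^{xM-M^2/2}$$
is convex, with $L(0)\le0$ and $L(y_0)<u_0y_0$. Hence $L(b)\le u_0b$, and
$$\log\frac{\phi(b-u)}{\phi(b)}=ub-\frac{u^2}2\ge\frac{ub}2=u_0b+\log\Gamma\ge L(b)+\log\Gamma.$$

**Step 3 (conclusion).** In both cases $|y-u|\le b$. Thus $\phi(y-u)\ge n^{-1/8}/\sqrt{2\pi}\ge\Gamma\eta_n$ for large $n$, and
$$q(y)\le\Lambda p(y)+\eta_n\le\phi(y-u).$$
Lemma 11 gives $m(H)\le20u+5\eta_n$. Since $\log\Gamma\le2\lambda$ for $\Lambda\ge2$, we have $u\le32\Delta(G)+14\delta_n$. Finally $\eta_n\le\delta_n$ for large $n$. Take the supremum over $H$ and $\tilde G$. ∎

### A.6 Proof of Proposition 9

**The case $\Lambda\ge2$.** By scaling, $B(G)=R\,B(p)$, so (4) gives the lower bound. By (8) and Jensen's inequality,
$$\Delta(G)\le\inf_{b>0}(\lambda/b+s^2b/2)=s\sqrt{2\lambda}.$$
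Equation (2) and Gaussian tail bounds give $B(p)\asymp\sqrt{(1+s^2)\lambda}$.

**The case $\Lambda<2$: upper bound.** By (3), $B(p)\asymp\zeta\sqrt{1+s^2}$. For admissible $H$, let $f(z)=e^{-s^2z^2/2}\,\mathbb E_He^{zM}$. By (8), $f$ is entire, $|f-1|\le\Lambda-1$ on the real axis, and
$$|f(z)|\le\Lambda e^{s^2(\operatorname{Im}z)^2/2}.$$
Put $\ell=\log\{(\Lambda+1)/(\Lambda-1)\}>1$. On the strip $|\operatorname{Im}z|\le\sqrt{2\ell}/s$ we have $|f-1|\le(\Lambda-1)e^{2\ell}$. Hadamard's three-lines theorem then gives $|f-1|\le e(\Lambda-1)$ for $|\operatorname{Im}z|\le1/(s\sqrt{2\ell})$. By Cauchy's estimate,
$$m(H)=f'(0)\le e(\Lambda-1)s\sqrt{2\ell}.$$
Since $\ell\asymp\log(e+1/\lambda)$, this and (4) prove the upper bound.

**The case $\Lambda<2$: lower bound.** Rescale $Y$ to unit variance and put $\theta=R^2$. Then $M\sim N(0,\theta)$ and $M\mid Y=y\sim N(\theta y,\theta(1-\theta))$. Set
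$$\kappa=\min\{1,\sqrt{2\theta\log(1/\zeta)}\},\qquad a_0=\zeta e^{\kappa^2(1-\theta)/(2\theta)}\le1.$$
Let $H(du)=\{1+a_0\sin(\kappa u/\theta)\}G(du)$. Then $q(y)/p(y)=1+\zeta\sin(\kappa y)$, so $H$ is admissible. Its mean is $\zeta\kappa e^{-\kappa^2/2}$. Since $\log(1/\zeta)\asymp\log(e+1/\lambda)$, the result follows. ∎

### A.7 Proof of Proposition 10

Let $E$ and $E'$ be independent standard exponential variables, independent of $M$. Centering the noise does not affect any mean shift.

**Exponential noise.** Let $Y=M+E$, and choose $t$ with $\mathbb P(Y>t)=1/\Gamma$. The law attaining $B(Y)$ mixes the law of $Y$, with weight $\Lambda^{-1}$, and the law of $Y$ given $Y>t$, with weight $\zeta$.

Given $M$ and $Y>t$, the variable $Y-\max\{M,t\}$ is standard exponential by memorylessness. Both components are therefore convolutions with the exponential law. So the extremal law comes from an admissible $H$, and $\Delta(G)=B(p)$.

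**Laplace noise.** Write the noise as $E-E'$. The law $H$ just constructed remains admissible after subtracting $E'$, so $\Delta(G)\ge B(M+E)$. By (2),
$$B(-E')=\zeta\Lambda\log(1+1/\Lambda)\le\zeta\log(1+\Lambda)=B(E)\le B(M+E).$$
For the first inequality, the two coefficients of $\zeta$ agree at $\Lambda=1$, and their derivatives satisfy $\log(1+1/\Lambda)-1/\Gamma\le1/(\Lambda\Gamma)\le1/\Gamma$. Subadditivity now gives
$$B(p)\le B(M+E)+B(-E')\le2\Delta(G).\qquad∎$$
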